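\documentclass[11pt]{article}
\usepackage{fullpage,times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\OS}{\textsc{OnlineSearch}\xspace}
\newcommand{\HL}{\textsc{HigherOrLower}\xspace}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\comp}{\textsc{cr}}
\newcommand{\err}{\textsc{er}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\dist}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Universal Regression Problem for\\ Learning-Augmented Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many online algorithms benefit from a prediction of the optimal cost. Anand, Ge, Kumar and Panigrahi argued that such predictions should be trained with a loss tailored to the online algorithm, and asked for a general way to derive the loss. We show that one fixed least-squares problem serves every composable, scale-free online problem: perturb the optimal cost by a random factor, and predict whether the true value is higher or lower. A regressor with excess squared error $\kappa$ yields an expected competitive ratio within $O(\kappa^{1/5})$ of the best possible for the data distribution. The exponent is tight, and the bound does not depend on the range of the costs. Conversely, features that do not help in this regression cannot help any such problem. For online search we give explicit algorithms and a sharper equivalence. A regressor that explains a fraction $J$ of the variance gives ratio $e(1-J/40)$, and an algorithm with ratio $e(1-\gamma)$ gives a regressor that explains a fraction $\gamma^3/36$. The largest attainable $J$ is a Fisher information, and under diffuse noise the optimal ratio is $e(1-J/8)$ to leading order.
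\end{abstract}

\section{Introduction}

Machine-learned predictions have become a standard way around worst-case lower bounds for online algorithms~\cite{LV18,PSK18}. The theory mostly treats the predictor as given. Anand, Ge, Kumar and Panigrahi~\cite{AGKP21} studied how to train it, for a basic kind of prediction: the cost $\opt$ of the optimal solution. In their model, an instance comes with features $x$, and the pair $(x,y)$ with $y=\ln\opt\in[0,H]$ is drawn from an unknown distribution $\dist$. Their online problem, \OS, is the abstraction of guess-and-double also known as online bidding. The algorithm pays for increasing guesses until one of them reaches $\opt$. Without features or a bound on the range, the best randomized competitive ratio is $e$~\cite{CKNY08}.

Anand {\em et al.} fit a point prediction of $y$ under an asymmetric, non-convex loss that imitates the competitive ratio of a particular algorithm. This gives ratio $1+O(\Delta)$, where $\Delta$ measures the error of the best hypothesis. They argue that standard symmetric losses are inadequate, and they ask for a general recipe that turns competitive ratios into loss functions.

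A bound of the form $1+O(\Delta)$ is informative only when the features nearly determine the optimum. In general it does not reach the benchmark defined in the same paper, namely the best ratio $\rho^*$ available to an algorithm that knows $\dist$. Nor does it say when the features allow any improvement over the worst case. This leaves the question: {\em what must be learned about the optimal cost to improve an online algorithm, and what must be learned to make it optimal?}

We show that both parts have the same answer, and that it does not depend on the online problem. Given a training example $(x,y)$, toss a fair coin to decide whether to multiply or divide $\opt$ by a uniform random number in $(0,1)$. Let $t$ be the logarithm of the result. Set $s=+1$ if $y>t$ and $s=-1$ otherwise. Now predict $s$ from $(x,t)$ by least squares. We call this regression problem \HL. For a regressor $g$, we write
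\[
\err(g)=\ex\,(s-g(x,t))^2,\qquad \kappa(g)=\err(g)-\min_{g'}\err(g'),\qquad J=1-\min_{g'}\err(g'),
\]
where the minima are over all functions. The zero regressor has error $1$, so $1-\err(g)$ is the fraction of the variance that $g$ explains.

\subsection{Our Contributions}

Our main results, in Section~\ref{sec:general}, hold for every online minimization problem that is monotone, composable and scale-free, and has a $c$-competitive algorithm. The input sequence need not be known in advance. The benchmark $\rho^*$ ranges over all online algorithms for the problem, not only guess-and-double ones, and the input is adversarial given its optimal cost.

\textbf{Sufficiency.} For every $\eps\in(0,1/4]$, every regressor $g$ can be converted into an $O(c/\eps)$-robust algorithm with expected competitive ratio at most
\[
\rho^*+10c\eps+3c\,\kappa(g)/\eps^4
\]
(Theorem~\ref{thm:suff}). The best choice of $\eps$ gives $\rho^*+O(c\,\kappa(g)^{1/5})$. The bound does not depend on $H$ or on the length of the input, and the same $g$ serves all problems at once. This answers the question of~\cite{AGKP21} for predictions of the optimal cost in these problems: there is a general recipe, and it always outputs the same loss.

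\textbf{Necessity.} If $c^*$ is the optimal worst-case ratio of the problem, then $\rho^*\ge c^*(1-9J^{1/5})$ (Theorem~\ref{thm:nec}). So no method of training can extract an advantage from features that are useless for \HL.

For \OS we obtain more. In Section~\ref{sec:accurate}, the conversion is a single shortest-path computation. Any algorithm that beats the result by more than $O(\eps)$ supplies an explicit correction that lowers the squared error. We also show that the exponent $1/5$ is optimal for this regression problem.

Section~\ref{sec:weak} treats weak predictions. We prove that for every distribution,
\[
\frac{J}{40}\;\le\;1-\frac{\rho^*}{e}\;\le\;(36J)^{1/3},
\]
and that both exponents are tight. Both inequalities come from explicit reductions between individual regressors and individual algorithms, with no assumption that either is near-optimal. When $y$ has a slowly varying density given $x$, we determine the exact rate of exchange: $1-\rho^*/e=J/8$ up to a third-order term. Here $J$ is the Fisher information of $t$ given $x$.

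Since the training problem is ordinary least squares, known guarantees apply to it unchanged. Section~\ref{sec:samples} spells this out for linear models.

\subsection{Applicability of the framework}

Composability means that an algorithm can switch among other algorithms and pay at most the sum of their costs. Scale-freeness means that inputs can be rescaled.

\textbf{Online Search.} The applications in~\cite{AGKP21}, such as ski rental with multiple options, go through \OS. Our algorithms for \OS can be used in them directly.

\textbf{Online Scheduling.} Makespan minimization on identical, related or unrelated machines is composable. If each job is placed where one of several simulated schedules places it, then the makespan is at most the sum of their makespans. Our theorems apply even where the optimal ratios, with or without knowledge of $\opt$, are unknown.

\textbf{Online Covering.} Weighted set cover, Steiner tree and facility location are composable, since the purchases of several algorithms can be pooled. Here we fix the size parameters so that $c$ is finite, and treat the weights or the metric as part of the input.

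\subsection{Motivation for a different regression target}

Predicting $y$ well is neither sufficient nor necessary for \OS. Let $y$ be uniform on $[0,H]$ with $H$ large. If $x$ reveals which of $100$ equal intervals contains $y$, then it explains $99.99\%$ of the variance of $y$. Yet $J=O(1/H)$, so $\rho^*$ tends to $e$. If instead $x=y\bmod 10$, then it explains a vanishing fraction of the variance. Yet the guesses $e^{x+10i}$, $i\in\mathbb{Z}$, have ratio below $1.0001$.

What matters is the shape of the conditional distribution of $\opt$ within a constant factor of the level that the input has reached. The relative weight of distant scales hardly matters, because the algorithm can start afresh between them at little cost. \HL measures this local shape. There is no conflict with the negative results of~\cite{AGKP21} on symmetric losses, which concern point predictions of $y$.

\subsection{Related Work}

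The closest work is~\cite{AGKP21}, which followed a classification approach to ski rental~\cite{AGP20}. Khodak {\em et al.}~\cite{KBTV22} learn predictions by minimizing a problem-specific upper bound on the cost of a fixed algorithm. Shen {\em et al.}~\cite{SVW25} use calibrated predictors for ski rental and scheduling, and Diakonikolas {\em et al.}~\cite{DKTVZ21} learn ski rental and stopping rules from samples. For bidding, Angelopoulos and Simon~\cite{AS25} optimize against a given distribution. Degryse {\em et al.}~\cite{DSDA26} and Lee {\em et al.}~\cite{LLLSY26} study the optimal randomized consistency--robustness tradeoff for a given point prediction. Algorithm~\ref{alg:tilt} is a bidding function in the sense of~\cite{DSDA26}. To our knowledge, no earlier work identifies a learning problem that is both necessary and sufficient in our sense.

\HL is a form of denoising score matching~\cite{Hyv05,Vin11} with Laplace noise, and Lemma~\ref{lem:id}(i)--(ii) are the standard identities of that method. Theorem~\ref{thm:suff} is a surrogate regret bound in the style of~\cite{BJM06}. The idea of one predictor serving many objectives appears in omniprediction~\cite{GKRSW22}.

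Our proofs use the rule of Mahdian {\em et al.}~\cite{MNS12} for combining an optimistic and a safe algorithm, random rescaling as in~\cite{BP25}, and the coupling by which Blum and Burch~\cite{BB00} follow a changing distribution over algorithms. The averaging over shifts in Theorem~\ref{thm:nec} is the Hunt--Stein idea from statistics. Theorem~\ref{thm:fisher} parallels the identity between Bayes risk and Fisher information for a normal mean~\cite{Bro71,Bic81}.

\section{Preliminaries}

\subsection{Online problems}

An input $\sigma$ is a finite sequence of requests with optimal cost $\opt(\sigma)>0$. The first request may carry static data, such as a metric. Every nonempty prefix of an input is an input. Algorithms are randomized and the adversary is oblivious. In Section~\ref{sec:general} there is no limit on computation. All functions are taken to be measurable, and derivatives are understood almost everywhere.

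\begin{definition}
An online minimization problem is {\em admissible} if it has the following properties.
\begin{itemize}
\item {\em Monotone.} Neither the optimal cost nor the cost of an algorithm decreases when a request arrives.
\item {\em Composable.} An algorithm may simulate other algorithms and, after seeing their responses to a request, choose which one to follow on that request. Its cost is at most the sum, over the algorithms it ever follows, of their costs just after the last request on which they were followed.
\item {\em Scale-free.} Multiplying all costs by any $\lambda>0$, request by request, gives another input with the same feasible solutions.
\item {\em Competitive.} For some $c$, an algorithm has expected cost at most $c\cdot\opt(\sigma)$ on every input. We write $c^*$ for the infimum of such $c$.
\end{itemize}
\end{definition}

\begin{definition}
A function $r:\RR\to(0,\infty]$ is a {\em profile} if $e^y r(y)$ is nondecreasing and some online algorithm has expected cost at most $r(\ln\opt(\sigma))\cdot\opt(\sigma)$ on every input $\sigma$.
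\end{definition}

Equivalently, $e^yr(y)$ is a nondecreasing bound on the cost of inputs whose optimum is at most $e^y$. Profiles are closed under mixtures. By scale-freeness they are also closed under shifts $r\mapsto r(\cdot-v)$.

A {\em policy} $\cA$ assigns to each $x$ an algorithm with a profile $r_x$. Its expected competitive ratio is $\comp(\cA)=\ex_{(x,y)\sim\dist}\,r_x(y)$. It is {\em $R$-robust} if every $r_x$ is at most $R$. For a law $p$ of $y$, let $\rho(p)$ be the infimum of $\ex_p\,r(y)$ over all profiles. The benchmark is $\rho^*=\ex_x\,\rho(p_x)$, where $p_x$ is the law of $y$ given $x$.

In \OS, an algorithm is a possibly random increasing sequence of {\em bids} $e^{t_i}$. A bid $b$ stands for buying the optimal solution of the longest prefix whose optimal cost is at most $b$. The algorithm pays all bids up to and including the first one that is at least $e^y$. Its profile is
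\begin{equation}\label{eq:bids}
r(y)=\ex\sum_i e^{t_{i+1}-y}\,\one[t_i<y].
\end{equation}
The $t_i$ have no finite accumulation point. If there is a first bid, its predecessor is $t_i=-\infty$. Rounding bids down to attainable values of $\opt$ never hurts, so allowing all real bids does not change $\rho^*$.

\subsection{The \HL problem}

Given $y$, the probe $t$ has density $K(t-y)$, where $K(u)=e^{-|u|}/2$, and $s=\mathrm{sign}(y-t)$. Note that $\ex[s\mid y]=0$. Regressors take values in $[-1,1]$, since clipping to this interval only lowers the error. For a law $p$ of $y$, define
\[
f(t)=\ex_p\,K(t-y),\qquad g_p(t)=\ex[s\mid t],\qquad q(t)=\ex_p\big[e^{t-y}\one[t<y]\big].
\]
Both $f$ and $q$ are probability densities.

\begin{lemma}\label{lem:id}
Let $r$ be a bounded Lipschitz function and let $\phi=r+r'$. Then:
\begin{enumerate}
\item[(i)] $g_p=f'/f$ and $q=f+f'$.
\item[(ii)] $\ex[r'(t)\mid y]=-\ex[s\,r(t)\mid y]$.
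\item[(iii)] $r(y)=\int_{-\infty}^y e^{t-y}\phi(t)\,dt=\ex[(1+s)\phi(t)\mid y]$, and hence $\ex_p\,r=\int f\,(1+g_p)\,\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\partial_tK(t-y)=sK(t-y)$ and $(1+s)K(t-y)=e^{t-y}\one[t<y]$. Averaging over $y$ gives (i), and integration by parts gives (ii). For (iii), use $(e^tr(t))'=e^t\phi(t)$.
\end{proof}

The optimal regressor is $g^*(x,t)=g_{p_x}(t)$. Therefore $\kappa(g)=\ex(g-g^*)^2$, and $J=\ex(g^*)^2=\ex_x\int (f_x')^2/f_x$ is the Fisher information of $t$ given $x$.

For a profile $r$, the function $\phi=r+r'\ge0$ is the cost incurred per unit increase of the optimum. We call it the {\em spending rate}.

\section{Admissible Problems: One Loss for All}\label{sec:general}

In this section we fix an admissible problem and $\eps\in(0,1/4]$, and set $R=2c/\eps$.

\subsection{Regularizing and switching algorithms}

An algorithm that spends heavily at one level is sensitive to small regression errors. We first show that such spending can be avoided at little cost.

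\begin{definition}
A profile $r$ is {\em regular} if it is Lipschitz, $r\le R$, and its spending rate is at most $2R/\eps$.
\end{definition}

\begin{lemma}\label{lem:reg}
Let $p$ be any law of $y$.
\begin{enumerate}
\item[(i)] For every profile $r$ there is a regular profile $\tilde r$ with $\ex_p\,\tilde r\le\ex_p\,r+3c\eps$.
\item[(ii)] Every regular profile satisfies $\int f\,(\phi+2r)^2\le25c^2/\eps^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The constant profile $c$ is regular, so we may assume $\ex_p\,r\le c$. Let $A$ have profile $r$, and let $B$ be $c$-competitive, with independent coins. Follow $A$ on a request if its cost after that request is at most $c/\eps$ times the current optimum. Otherwise follow $B$.

The charge for $A$ is at most $\min\{\mathrm{cost}_A(\sigma),(c/\eps)\opt(\sigma)\}$. Given the coins of $A$, the last prefix $\sigma'$ on which we follow $B$, if any, is fixed. The expected charge for $B$ is then at most $c\cdot\opt(\sigma')\le\min\{\eps\cdot\mathrm{cost}_A(\sigma),\,c\cdot\opt(\sigma)\}$. So $r_1=\min\{(1+\eps)r,R\}$ is a profile.

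Now let $\tilde r(y)=\frac1\eps\int_0^\eps r_1(y-v)\,dv$, a mixture of shifts. Its spending rate is $\tilde r(y)+(r_1(y)-r_1(y-\eps))/\eps\le2R/\eps$, so it is regular. Since $e^yr_1(y)$ is nondecreasing, $\tilde r\le e^\eps r_1\le(1+3\eps)r$.

(ii) By Lemma~\ref{lem:id}(ii), $\int f\phi=\ex[(1-s)r(t)]\le R$. Hence $\int f\phi^2\le2R^2/\eps$, and
\[
\Big(\int f(\phi+2r)^2\Big)^{1/2}\le R\sqrt{2/\eps}+2R\le(\sqrt2+1)R/\sqrt\eps\le5c\,\eps^{-3/2}.\qedhere
\]
\end{proof}

The next lemma moves between algorithms as the optimum grows. The index $\theta$ ranges over $\RR$, or over a finite set with counting measure.

\begin{lemma}\label{lem:switch}
Let $r_\theta$ be regular profiles with spending rates $\phi_\theta$. For each $t$, let $\pi_\theta(t)$ be a probability density in $\theta$. Suppose that each $\pi_\theta$ is bounded and Lipschitz in $t$, with $|\pi_\theta'|\le2\pi_\theta$. Then there is a bounded Lipschitz profile with spending rate
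\[
\bar\phi(t)=\int\Big(\pi_\theta(t)\phi_\theta(t)+(\pi_\theta'(t))_+\,r_\theta(t)\Big)\,d\theta .
\]
\end{lemma}
\begin{proof}
Let $t_1\le\dots\le t_n=y$ be the log-optima of the prefixes of the input. On request $i$, follow the algorithm with index $\theta_i\sim\pi(t_i)$, where consecutive indices are maximally coupled. The event that $\theta_i=\theta\ne\theta_{i+1}$ has density
\[
(\pi_\theta(t_i)-\pi_\theta(t_{i+1}))_+\le\int_{t_i}^{t_{i+1}}(\pi_\theta')_-\,,
\]
and it is independent of the coins of the simulated algorithms. Let $C_\theta(t)=e^tr_\theta(t)$, which is nondecreasing. We charge for the final algorithm, and for every algorithm at each moment when we leave it. By composability, the expected cost is at most
\[
\int\Big(\pi_\theta(y)C_\theta(y)+\int_{-\infty}^y(\pi_\theta'(t))_-\,C_\theta(t)\,dt\Big)\,d\theta .
\]
The expression in parentheses vanishes as $y\to-\infty$, and its derivative in $y$ is $e^y(\pi_\theta\phi_\theta+(\pi_\theta')_+r_\theta)$. So the bound equals $\int_{-\infty}^ye^t\bar\phi(t)\,dt$. Finally, $\bar\phi$ is nonnegative and bounded.
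\end{proof}

\subsection{Sufficiency of \HL}

\begin{theorem}\label{thm:suff}
For every $H$ and every regressor $g$ there is a $(2c/\eps)$-robust policy $\cA_g$ such that, for every distribution $\dist$ with $y\in[0,H]$,
\[
\comp(\cA_g)\le\rho^*+10c\eps+3c\,\kappa(g)/\eps^4 .
\]
The algorithm that $\cA_g$ uses at $x$ depends on $x$ only through the function $g(x,\cdot)$.
\end{theorem}

A small value of $\kappa$ does not determine the distribution. Two laws that put very different weights on distant modes can have almost the same regression function. We show that a single algorithm nevertheless serves all laws that fit $g$. Given a prior over such laws, it follows the best algorithm for a law drawn from the posterior at the current level. The posterior moves at a speed given by differences of regression functions, so switches are rare.

\begin{proof}
Fix $x$ and write $g$ for $g(x,\cdot)$. For a law $p$ on $[0,H]$, let
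\[
\kappa(p)=\int f\,(g_p-g)^2,\qquad B(p)=\rho(p)+9.5\,c\eps+2.5\,c\,\kappa(p)/\eps^4 .
\]
We first claim that for any laws $p_1,\dots,p_n$ and probability weights $w_i$, there is a regular profile $r$ with
\begin{equation}\label{eq:avg}
\sum_iw_i\,\ex_{p_i}r\le\sum_iw_i\,B(p_i).
\end{equation}

Let $f_i$ and $g_i$ be the probe density and the regression function of $p_i$. By Lemma~\ref{lem:reg}(i), there are regular $r_i$ with $\ex_{p_i}r_i\le\rho(p_i)+4c\eps$. The mixture $\bar p=\sum w_ip_i$ has probe density $\bar f=\sum w_if_i$. Put $\pi_i=w_if_i/\bar f$. By Lemma~\ref{lem:id}(i), the regression function of $\bar p$ is $\bar g=\sum\pi_ig_i$, and
\[
\pi_i'=\pi_i\,(g_i-\bar g).
\]
Let $\bar r$ be the profile given by Lemma~\ref{lem:switch}. By Lemma~\ref{lem:id}(iii),
\[
\ex_{\bar p}\,\bar r=\sum_iw_i\int f_i\,(1+\bar g)\big(\phi_i+(g_i-\bar g)_+r_i\big),\qquad
\ex_{p_i}r_i=\int f_i\,(1+g_i)\,\phi_i .
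\]
At each $t$, the mean $\bar g$ minimizes $\sum_i\pi_i(g_i-a)^2$ over $a$. So $\sum_iw_i\int f_i(g_i-\bar g)^2\le\bar\kappa:=\sum_iw_i\kappa(p_i)$. By Cauchy--Schwarz and Lemma~\ref{lem:reg}(ii),
\[
\ex_{\bar p}\,\bar r-\sum_iw_i\ex_{p_i}r_i\le\sum_iw_i\int f_i\,|g_i-\bar g|\,(\phi_i+2r_i)\le5c\sqrt{\bar\kappa/\eps^3}\le2.5\,c\,(\eps+\bar\kappa/\eps^4).
\]
Regularizing $\bar r$ for the law $\bar p$ costs another $3c\eps$. This proves~\eqref{eq:avg}.

Restricted to $[0,H]$, the regular profiles form a convex, uniformly bounded and uniformly Lipschitz set. Its closure $\mathcal{K}$ in the uniform norm is therefore compact. By~\eqref{eq:avg} and the minimax theorem, any finitely many of the closed sets $\{r\in\mathcal{K}:\ex_p\,r\le B(p)\}$ have a common point. By compactness, all of them do.

Fix a finite $(c\eps/2)$-net of $\mathcal{K}$ consisting of regular profiles. Some member satisfies $\ex_p\,r\le B(p)+c\eps/2$ for every $p$, and $\cA_g$ uses the first such member. Take $p=p_x$ and average over $x$.
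\end{proof}

\subsection{Necessity of \HL}

The same switching argument turns an algorithm for a diffuse distribution into a worst-case algorithm.

\begin{theorem}\label{thm:nec}
For every admissible problem and every distribution $\dist$, we have $\rho^*\ge c^*(1-9J^{1/5})$.
\end{theorem}
\begin{proof}
Fix a law $p$, and let $J(p)=\int fg_p^2>0$. Take a regular $r$ with $\ex_p\,r\le\rho(p)+4c\eps$. Apply Lemma~\ref{lem:switch} with $\theta\in\RR$, $r_\theta(t)=r(t-\theta)$ and $\pi_\theta(t)=f(t-\theta)$. The resulting spending rate is the constant $\int f(\phi+(g_p)_+r)$. The profile equals the same constant, which is thus a worst-case competitive ratio. By Lemmas~\ref{lem:id}(iii) and~\ref{lem:reg}(ii),
\[
c^*\le\ex_p\,r+\int f\,|g_p|\,(\phi+r)\le\rho(p)+4c\eps+2.5\,c\,(\eps+J(p)/\eps^4).
\]
Take $p=p_x$, average over $x$, and let $c$ decrease to $c^*$. If $J^{1/5}\le1/4$, choose $\eps=J^{1/5}$. Otherwise the claim is trivial.
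\end{proof}

\section{{\sc OnlineSearch} with Accurate Regressors}\label{sec:accurate}

The policy in Theorem~\ref{thm:suff} comes from a minimax argument. For \OS we can compute one directly. Throughout this section, $y\in[0,H]$ and $\eps\in(0,1/4]$.

\subsection{A shortest-path algorithm}

Let $z_j=e^{t_j}=(1+\eps)^{j-2}$, and let $n$ be the least index with $t_n\ge H$. Let $B$ be the least integer with $(1+\eps)^B\ge1/\eps$, and in this section put $R=(1+\eps)^B\le2/\eps$. Consider the graph on $\{0,\dots,n\}$ with an edge $(j,k)$ whenever $0<k-j\le B$. To {\em play} a path from $0$ to $n$, draw $\Lambda$ uniformly from $[1,1+\eps]$, and bid $\Lambda z_k$ for each vertex $k\ne0$ of the path.

\begin{algorithm}[ht]
\caption{\textsc{Integrate-and-Bid}}\label{alg:path}
{\bf Input:} The function $g=g(x,\cdot)$ and the accuracy $\eps$.\\
Set $\hat f(t):=\exp\int_0^tg$ and $\hat F_j:=\hat f(t_j)$.\\
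Set $\hat Q_j:=\big((1+\eps)\hat F_{j+1}-\hat F_j\big)/\eps$, and give edge $(j,k)$ the length $\hat Q_j\,z_k/z_j$.\\
Play a shortest path from $0$ to $n$.
\end{algorithm}

Given the $n$ integrals of $g$ over the grid cells, the algorithm takes $O(nB)$ operations. It is $O(1/\eps)$-robust on $[0,H]$: the bids below $e^y$ sum to at most $(1+1/\eps)e^y$, and the last bid paid is at most $Re^y$. Its main guarantee holds for every $y$ separately.

\begin{theorem}\label{thm:path}
Let $\hat r$ be the profile of Algorithm~\ref{alg:path}, and let $r$ be the profile of any \OS algorithm. There is an explicit function $h$ such that, for every $y\in[0,H]$,
\[
\hat r(y)\le(1+5\eps)\,r(y)+\ex\big[(s-g(t))\,h(t)\mid y\big]\qquad\text{and}\qquad\ex[h(t)^2\mid y]=O(\eps^{-3}).
\]
\end{theorem}
\begin{proof}
We may assume that $r$ comes from a deterministic sequence, since otherwise we can average $h$ over the coins.

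{\em Rounding to a path.} Discard the bids outside $[1,e^H)$ and append the bid $e^H$. This does not increase $r$ on $[0,H]$. Round every bid up to the grid, merge duplicates, and prepend the vertex $0$. Between consecutive vertices $j<k$, insert those of $k-B,k-2B,\dots$ that exceed $j$. Call the resulting path $P$. An original bid $b$, together with the bids inserted below it, now costs at most $b(1+\eps)^2/(1-1/R)\le(1+5\eps)b$. None of these is paid unless $b$ was paid. So the profile $r_P$ of playing $P$ is at most $(1+5\eps)r$.

{\em The true cost of an edge.} Fix $y$. Let $f(t)=K(t-y)$ and $F_j=f(t_j)$, so that $(f+f')(t)=e^{t-y}\one[t<y]$. On an edge $(j,k)$, the bid $\Lambda z_k$ is paid exactly when $\Lambda z_j<e^y$. This includes $j=0$, because $\Lambda z_0<1$. The edge therefore contributes $Q_jz_k/z_j$ to the profile, where
\[
Q_j=\frac1\eps\int_0^{\ln(1+\eps)}e^v(f+f')(t_j+v)\,dv=\frac{(1+\eps)F_{j+1}-F_j}{\eps}.
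\]
Let $w_j=F_j/\hat F_j$ and $D_j=\hat F_{j+1}(w_{j+1}-w_j)$. Then $Q_j=w_j\hat Q_j+(1+1/\eps)D_j$. Since $(f/\hat f)'=(s-g)f/\hat f$, we also have
\begin{equation}\label{eq:D}
D_j=\int_{t_j}^{t_{j+1}}\frac{\hat F_{j+1}}{\hat f(t)}\,(s-g(t))\,K(t-y)\,dt .
\end{equation}

{\em Comparing paths.} As $|g|\le1$, we have $0\le\hat Q_j\le3\hat F_j$. Let $V_k$ be the distance from $0$ to $k$ in Algorithm~\ref{alg:path}. It is nondecreasing in $k$, because the last edge of a path can be shortened or dropped. Every edge satisfies $\hat Q_jz_k/z_j\ge V_k-V_j$, with equality on the shortest path $\hat P$. Summation by parts gives
\[
w_j(V_k-V_j)=\sum_{l=j}^{k-1}w_l(V_{l+1}-V_l)-\sum_{l=j}^{k-1}\frac{V_k-V_{l+1}}{\hat F_{l+1}}\,D_l .
\]
For $l<n$, let $(j,k)$ be the edge of $P$ with $j\le l<k$, and define
\[
a_l(P)=\Big(1+\frac1\eps\Big)\frac{z_k}{z_j}\,\one[l=j]-\frac{V_k-V_{l+1}}{\hat F_{l+1}} .
\]
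These numbers do not depend on $y$. Summing over the edges,
\[
r_P(y)\ge\sum_{l<n}w_l(V_{l+1}-V_l)+\sum_{l<n}a_l(P)D_l ,
\]
and for $\hat P$ this holds with equality. The first sum is the same for both paths. Set $h(t)=(a_l(\hat P)-a_l(P))\hat F_{l+1}/\hat f(t)$ on $[t_l,t_{l+1})$, and $h=0$ elsewhere. By~\eqref{eq:D}, $\hat r(y)-r_P(y)\le\ex[(s-g)h\mid y]$.

{\em The size of $h$.} The second term of $a_l$ has absolute value at most $3R$, because either $k=l+1$ or $(l+1,k)$ is an edge. Now consider the cells meeting an interval of length $1$. On either path, $O(1/\eps)$ edges start in these cells, and all but the last have $z_k/z_j=O(1)$. So $\sum(z_k/z_j)^2=O(\eps^{-2})$ over these edges. Cells have length at most $\eps$, and $\hat F_{l+1}/\hat f\le1+\eps$ on cell $l$. Hence the integral of $h^2$ over the interval is $O(R^2+\eps\cdot\eps^{-2}\cdot\eps^{-2})=O(\eps^{-3})$. Summing over unit intervals against the decaying density $K(t-y)$ finishes the proof.
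\end{proof}

\begin{corollary}
Let $\cA_g$ be the policy of Algorithm~\ref{alg:path}. If a policy $\cB$ has $\comp(\cA_g)-(1+5\eps)\comp(\cB)=\gamma>0$, then adding a multiple of the corresponding $h$ to $g$ lowers the squared error by $\Omega(\gamma^2\eps^3)$. In particular, $\comp(\cA_g)\le\rho^*+O(\eps+\kappa(g)/\eps^4)$.
\end{corollary}
\begin{proof}
We have $\ex[(s-g)h]\ge\gamma$, so the best multiple of $h$ lowers the error by at least $\gamma^2/\ex h^2$. The error cannot drop by more than $\kappa(g)$, so $\gamma=O(\sqrt{\kappa(g)/\eps^3})$. Finally, $\rho^*\le e$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
For every $\eps\le1/4$ there are two featureless distributions and a regressor $g$ with $\kappa(g)=O(\eps^5)$ under both, such that every \OS algorithm has expected ratio at least $\rho^*+\eps/4$ under one of them.
\end{theorem}
\begin{proof}
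Under $p_1$, the optimum is $1$ or $1/\eps$ with equal probability. We obtain $p_2$ by moving mass $2\eps^2$ from $1$ to $1+\eps$. Let $g=g_{p_1}$, which has $\kappa=0$ under $p_1$.

Put $\eta=\ln(1+\eps)$ and $u=f_2-f_1=2\eps^2(K(\cdot-\eta)-K)$. Then $f_2(g_{p_2}-g)=u'-gu$. This is $O(\eps^2)K$ on $(0,\eta)$ and $O(\eps^3)K$ elsewhere. Since $f_2\ge K/4$, the excess error under $p_2$ is $\int(u'-gu)^2/f_2=O(\eps^5)$.

By rounding down, we may assume that all bids lie in $\{1,1+\eps,1/\eps\}$ and include $1/\eps$. Under $p_1$, the sequence $(1,1/\eps)$ has ratio $1+\eps/2$, and each of the other three sequences has ratio at least $1+\eps$. Under $p_2$, the sequence $(1,1/\eps)$ has ratio $1+5\eps/2-2\eps^2\ge1+2\eps$, while $(1+\eps,1/\eps)$ has ratio at most $1+\eps+\eps^2/2$. So the two excess ratios of any sequence sum to at least $\eps/2$. The same holds for mixtures of sequences.
\end{proof}

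The exponent in Theorem~\ref{thm:suff} is therefore tight as well. Indeed, bidding is an admissible problem in which the requests are increasing numbers and the algorithm must hold a bid at least as large as the current request. Requesting the three values above in order turns any algorithm for it into a random bid sequence.

\section{{\sc OnlineSearch} with Weak Regressors}\label{sec:weak}

We now allow regressors that are far from optimal, and we drop the bound on the range of $y$.

\subsection{Every regressor that beats zero helps}

The classical $e$-competitive algorithm places its log-bids at density $1$ with a random offset. We perturb this density by a linear filter of $g$. Let $\psi$ vanish on $(-\infty,0)$, and for $u\ge0$ let it be the unique locally bounded solution of the Volterra equation
\begin{equation}\label{eq:psi}
\psi(u)=\int_{u-1}^u\psi\;+\;e^{-u}-e^{1-u}\,\one[u\ge1].
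\end{equation}

\begin{lemma}\label{lem:psi}
We have $1\le e^u\psi(u)\le(e^2+1)/2$ for all $u\ge0$, and $\int\psi=2$.
\end{lemma}
\begin{proof}
On $[0,1)$ the solution is $\cosh u$, which satisfies the bounds. Let $I(u)=\int_0^1(1-v)\psi(u-v)\,dv$. Then $I(0)=0$ and $I'(u)=\psi(u)-\int_{u-1}^u\psi$. By~\eqref{eq:psi}, $I(u)=1-e^{-u}$ on $[0,1]$, and $I(u)=(e-1)e^{-u}$ for $u\ge1$. So for $u\ge1$, equation~\eqref{eq:psi} reads
\[
\psi(u)=\int_{u-1}^u\psi\;-\;I(u)=\int_0^1v\,\psi(u-v)\,dv .
\]
Since $\int_0^1ve^v\,dv=1$, the value $e^u\psi(u)$ is a weighted average of earlier values of the same function. The bounds thus persist, by Gr\"onwall's inequality applied to the amount by which they are violated. Finally, $\frac12\int\psi=\int_0^\infty I=1$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Filter-and-Bid}}\label{alg:tilt}
{\bf Input:} The function $g=g(x,\cdot)$ and a step size $\beta$ with $2\beta\|g\|_\infty<1$.\\
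Set $\nu(t):=-\beta\Big(g(t)+\int_0^\infty(\psi(u)-e^{-u})\,g(t+u)\,du\Big)$ and $\mu:=1+\nu$.\\
Draw $\xi$ uniformly from $[0,1)$.\\
Bid $e^{t_i}$ for $i\in\mathbb{Z}$, where $\int_0^{t_i}\mu=i+\xi$.
\end{algorithm}

By Lemma~\ref{lem:psi}, $|\nu|\le2\beta\|g\|_\infty$, so $\mu$ is bounded away from zero.

\begin{theorem}\label{thm:tilt}
With $\beta=1/20$, the profile of Algorithm~\ref{alg:tilt} satisfies, for every $y$,
\[
r(y)\le e\Big(1-\frac{1-\ex[(s-g(t))^2\mid y]}{40}\Big).
\]
Hence its expected ratio under any distribution is at most $e\big(1-(1-\err(g))/40\big)$, and $\rho^*\le e(1-J/40)$.
\end{theorem}
\begin{proof}
Define $\tau$ by $\int_y^{y+\tau}\mu=1$. A log-bid is paid exactly when it lies below $y+\tau$, and log-bids have intensity $\mu$. So $r(y)=\int_{-\infty}^{y+\tau}e^{t-y}\mu(t)\,dt$. Let $M(y)=\int_y^{y+1}\nu$. Then $\int_{y+1}^{y+\tau}\mu=-M(y)$, and $r=e+L+E$ with
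\[
L(y)=\int_{-\infty}^{y+1}e^{t-y}\nu(t)\,dt-eM(y),\qquad E(y)=\int_{y+1}^{y+\tau}(e^{t-y}-e)\,\mu(t)\,dt .
\]

{\em The linear term.} Let $G(t)=\int_0^\infty e^{-u}g(t+u)\,du$ and $\Psi(t)=\int_0^\infty\psi(u)g(t+u)\,du$. We have $G'=G-g$, so $\nu=-\beta(\Psi-G')$. By~\eqref{eq:psi},
\begin{equation}\label{eq:M}
M(y)=-\beta\Big(\int_y^{y+1}\Psi+G(y)-G(y+1)\Big)=-\beta\,\Psi(y).
\end{equation}
Differentiating $L$ gives $L+L'=e(\nu-M)=e\beta G'$. The function
\[
S(y)=\ex[s\,g(t)\mid y]=\tfrac12\Big(\int_{-\infty}^ye^{t-y}g(t)\,dt-G(y)\Big)
\]
satisfies $S+S'=-G'$. So $L+e\beta S$ is a multiple of $e^{-y}$. It is bounded on $\RR$, and hence
\begin{equation}\label{eq:L}
L(y)=-e\beta\,\ex[s\,g(t)\mid y].
\end{equation}

{\em The remainder.} Let $\mu_0=\inf\mu$. Substitute $v=|\int_{y+1}^t\mu|$ in $E$, and note that $|t-y-1|\le v/\mu_0$. This gives
\begin{equation}\label{eq:E}
E(y)\le e\int_0^{|M(y)|}\big(e^{v/\mu_0}-1\big)\,dv .
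\end{equation}
For $\beta=1/20$ we have $\mu_0\ge0.9$ and $|M|\le0.1$. As $e^a-1\le1.058\,a$ on $[0,1/9]$, we get $E\le1.6M^2$. By~\eqref{eq:M}, Cauchy--Schwarz and Lemma~\ref{lem:psi},
\[
M(y)^2\le\beta^2(e^2+1)\int_0^\infty e^{-u}g(y+u)^2\,du\le2(e^2+1)\beta^2\,\ex[g(t)^2\mid y].
\]
So $E(y)\le27\beta^2\ex[g^2\mid y]\le\frac e{40}\ex[g^2\mid y]$. With~\eqref{eq:L}, this gives $r(y)\le e-\frac e{40}\ex[2sg-g^2\mid y]$. It remains to note that $2sg-g^2=1-(s-g)^2$.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:tilt} show that \OS detects every useful feature. If the features improve some admissible problem by a fraction $\gamma$, then $J\ge(\gamma/9)^5$, and they improve \OS by a fraction $\Omega(\gamma^5)$.

\subsection{Every algorithm that beats $e$ yields a regressor}

\begin{theorem}\label{thm:converse}
From any \OS policy with expected ratio $e(1-\gamma)$, where $\gamma>0$, one can construct a regressor $g$ with $\err(g)\le1-\gamma^3/36$. Hence $1-\rho^*/e\le(36J)^{1/3}$. The exponent $1/3$ cannot be improved.
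\end{theorem}
\begin{proof}
Ratios are at least $1$, so $\gamma<2/3$. Let $\eps=\gamma/3$. Fix $x$ and the coins of the policy. We may assume that the bids are unbounded, by appending more if needed.

Cut each gap $[t_i,t_{i+1})$ between log-bids at those of the points $t_{i+1}-2,t_{i+1}-4,\dots$ that lie in it. This splits $\RR$ into pieces $[u_k,u_k+d_k)$ with $d_k\le2$. Every piece satisfies $d_ke^{u_k}\le e^{u_k+d_k-1}$. A piece of length $2$ satisfies the stronger bound $2e^{u_k}\le e^{u_k+1}-e^{u_k-1}$. Only the lowest piece of a gap can be shorter than $2$, so telescoping gives $\sum d_ke^{u_k}\le e^{t_{i+1}-1}$ over the pieces of the gap. By~\eqref{eq:bids},
\[
r(y)\ge e\sum_kd_k\,e^{u_k-y}\one[u_k<y]\ge e^{1-\eps}\int_{-\infty}^ye^{t-y}w(t)\,dt,
\qquad w=\frac1\eps\sum_kd_k\one_{[u_k,u_k+\eps)} .
\]

Let $U(t)$ be the least $u_k$ greater than $t$. Then $w(t)=(U(t)-U(t-\eps))/\eps\le1+2/\eps$. Define $N(t)=\frac1\eps\int_{t-\eps}^t(U(v)-v)\,dv$. We have $0\le N\le2$ and $N'=w-1$. By Lemma~\ref{lem:id}(ii),
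\[
\ex[w\mid y]=1-\ex[sN\mid y]=1-\ex[s(N-1)\mid y]\le2 .
\]
Put $h=N-w$. Then
\[
r(y)\ge e^{1-\eps}\,\ex[(1+s)w\mid y]=e^{1-\eps}\big(1-\ex[sh\mid y]\big),\qquad
\ex[h^2\mid y]\le\ex[N^2+w^2\mid y]\le6+\frac4\eps .
\]
Average $h$ over the coins, and take expectations over $(x,y)$. We get $\ex[sh]\ge1-e^{\gamma/3}(1-\gamma)\ge2\gamma/3$ and $\ex h^2\le16/\gamma$. The best multiple of $h$, clipped to $[-1,1]$, has error at most $1-(\ex[sh])^2/\ex h^2\le1-\gamma^3/36$.

For tightness, let $\delta\le1/2$ and $n=\lceil\delta^{-3}\rceil$. Draw $y$ uniformly from $[0,n]$, and round it down to an integer if its fractional part is below $\delta$. The bids $e^i$, $i\in\mathbb{Z}$, have profile $\frac e{e-1}e^{\lceil y\rceil-y}$. Its mean is $e$ before rounding, and rounding lowers the mean by at least $\delta\frac e{e-1}(e^{1-\delta}-1)\ge\delta$.

On the other hand, $f=\Theta(1/n)$ on $[0,n]$, and $f$ has mass $O(1/n)$ outside this interval. Before rounding, $f'(t)=(K(t)-K(t-n))/n$. Rounding changes $f'(t)$ by $O(\delta/n)$ if the fractional part of $t$ is below $\delta$, and by $O(\delta^2/n)$ otherwise. So $J=O(1/n+\delta^3)=O(\delta^3)$.
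\end{proof}

\subsection{The exact value of diffuse predictions}

The last example has fine structure whose period matches the classical bids. For smooth distributions, the advantage is proportional to $J$, and we can identify the constant.

\begin{theorem}\label{thm:fisher}
Suppose that for every $x$, the label $y$ has a positive density $p$ on $\RR$ whose derivatives satisfy $|p^{(j)}|\le\delta^jp$ for $j=1,2,3$. Then $J\le\delta^2$ and
\[
\rho^*=e\Big(1-\frac J8\Big)+O(\delta^3).
\]
\end{theorem}

For example, let $y$ be a function of $x$ plus independent logistic noise of scale $1/\delta$. Then $J=\delta^2/3+O(\delta^3)$ and $\rho^*=e(1-\delta^2/24)+O(\delta^3)$. So the linear dependence in Theorem~\ref{thm:tilt} is tight, and its constant is within a factor of $5$ of optimal.

\begin{proof}
Fix $x$. The densities $f$ and $q$ are mixtures of shifts of $p$, so they obey the same derivative bounds. In particular, $g=f'/f$ satisfies $|g|\le\delta$ and $|g'|\le2\delta^2$. Write $J=\int fg^2\le\delta^2$ for this $x$. We may assume $\delta\le1/10$.

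{\em Upper bound.} Run Algorithm~\ref{alg:tilt} with this $g$ and $\beta=1/4$. By~\eqref{eq:L}, $\ex L(y)=-eJ/4$. By~\eqref{eq:M} and Lemma~\ref{lem:psi}, $M(y)=-g(y)/2+O(\delta^2)$. Then~\eqref{eq:E} gives
\[
E(y)\le\frac e8g(y)^2+O(\delta^3)=\frac e8\ex[g(t)^2\mid y]+O(\delta^3).
\]
So the expected ratio is at most $e-eJ/8+O(\delta^3)$.

{\em Lower bound.} It suffices to consider deterministic bids. Since $\ex e^{-y}=\infty$ and $y$ is unbounded above, a sequence with finite expected ratio has log-bids tending to both $-\infty$ and $+\infty$. By~\eqref{eq:bids}, its expected ratio is $\sum_iq(t_i)e^{t_{i+1}-t_i}$. For a large absolute constant $A$, define
\[
v=q-\frac{q'}2+\frac{q''}{12}-\frac{(q')^2}{8q}-A\delta^3q .
\]
We claim that
\begin{equation}\label{eq:dual}
\int_t^{t+d}v\le q(t)\,e^{d-1}\qquad\text{for all $t$ and all $d>0$.}
\end{equation}
Summing~\eqref{eq:dual} over the gaps shows that the expected ratio is at least $e\int v=e\big(1-\frac18\int(q')^2/q-A\delta^3\big)$. Since $q=f+f'$, we have $\int(q')^2/q=J+O(\delta^3)$, as required.

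It remains to prove~\eqref{eq:dual}. For $d>3$, its left side is at most $(1+\delta)d\,e^{\delta d}q(t)\le e^{d-1}q(t)$. For $d\le3$, let $a=q'(t)/q(t)$ and $b=q''(t)/q(t)$. Taylor expansion gives, for $0\le u\le3$,
\[
\frac{v(t+u)}{q(t)}\le1+a\Big(u-\frac12\Big)+b\Big(\frac{u^2}2-\frac u2+\frac1{12}\Big)-\frac{a^2}8-\Big(\frac A2-O(1)\Big)\delta^3 .
\]
Over $[0,d]$, the second term has mean $a(d-1)/2$ and the third has mean $b(d-1)(2d-1)/12$. With $\theta=|d-1|\le2$ and $\omega=|a|/2+\delta^2$, we obtain
\[
\frac1{d\,q(t)}\int_t^{t+d}v\le1+\omega\theta-\frac{a^2}8-\Big(\frac A2-O(1)\Big)\delta^3,
\qquad\text{while}\qquad\frac{e^{d-1}}d\ge1+\frac{\theta^2}{2(1+\theta)} .
\]
The difference $\omega\theta-\frac{\theta^2}{2(1+\theta)}$ is positive only if $\theta\le6\omega$. In that case it is at most $\omega^2(1+6\omega)/2=a^2/8+O(\delta^3)$. So~\eqref{eq:dual} holds for large $A$. Averaging both bounds over $x$ completes the proof.
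\end{proof}

\section{Sample Complexity}\label{sec:samples}

Each example $(x,y)$ gives one \HL example, so any bound for least squares with bounded labels is now a bound on the competitive ratio. We illustrate this with linear models, using the following result of Forster and Warmuth~\cite{FW02} (see also~\cite{MVZ21}). Given $m$ i.i.d.\ examples in $\RR^d\times[-1,1]$, their closed-form variant of least squares has expected squared error at most that of the best linear function plus $2d/m$.

\begin{corollary}
Let $\Phi(x,t)\in\RR^d$ be any feature map. Let $\err_\Phi$ and $\kappa_\Phi$ be the error and the excess error of the best linear function of $\Phi$. Let $g$ be the clipped Forster--Warmuth estimator on $m$ examples. In expectation over the examples:
\begin{enumerate}
\item[(i)] For \OS, Algorithm~\ref{alg:tilt} has ratio at most $e\big(1-(1-\err_\Phi-2d/m)/40\big)$.
\item[(ii)] If $y\in[0,H]$ and $m\ge d/\eps^5$, then for every admissible problem, $\comp(\cA_g)\le\rho^*+16c\eps+3c\,\kappa_\Phi/\eps^4$.
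\end{enumerate}
\end{corollary}
\begin{proof}
The bounds of Theorems~\ref{thm:tilt} and~\ref{thm:suff} are affine in $\err(g)$, and $\ex\,\err(g)\le\err_\Phi+2d/m$.
\end{proof}

Training takes polynomial time and needs no oracle for non-convex optimization. The number of samples does not depend on $H$ or on the norm of the features.

\section{Conclusion, Limitations, and Future Work}

We showed that one least-squares problem captures what composable, scale-free online problems need to learn about their optimal cost. Solving it nearly optimally gives nearly optimal algorithms, and features that do not help in it do not help at all.

The results have four main limitations. First, for a general admissible problem we prove that the policy exists, but we give an efficient construction only for \OS. Second, the excess error $\kappa$ is measured against the best of all regressors, so it includes the approximation error of the model. Theorem~\ref{thm:tilt} does not have this limitation. Third, the exponent $1/5$ is tight for this reduction, but we do not claim that $\eps^{-5}$ samples are needed by every learner. A tailored loss may converge faster. Fourth, our benchmark uses the features only through what they reveal about the optimal cost.

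It would be interesting to find a universal regression problem for richer predictions, such as load vectors or dual solutions. The question of~\cite{AGKP21} about packing problems, where switching between algorithms is not available, also remains open.

\end{document}
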